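# How Many Correct Matches Can Be Identified in Linear Regression with Partially Shuffled Labels?

Claude

*Autonomous unpublished manuscript*

## Abstract

Slawski, Rahmani and Li approach regression with partially shuffled labels in two steps: select a subset of correctly matched rows, then fit least squares to it. We determine the limits of both steps in the presence of noise. We assume Gaussian design and errors, a coefficient matrix with orthonormal columns, a fixed noise level $\sigma$, and a fixed fraction of randomly shuffled rows. The number of outcomes $m$ stays a constant factor below $2\log n/\log(1+\sigma^{-2})$.

The largest subset that any procedure can keep free of mismatches has size $n^{\theta_1+o(1)}$, for an explicit $\theta_1<1$. We also find the optimal success probability at the threshold. Least squares on a selected subset without mismatches can be consistent only up to dimension $d=n^{\theta_2+o(1)}$, where $\theta_2<\theta_1$. For $m=o(\log n)$, finding $d$ correct rows thus takes $n=d^{1+\sqrt{1+\sigma^2}+o(1)}$ observations, and a consistent fit takes $n=d^{2+\sigma^2+o(1)}$. The lower bounds hold even if the coefficients are known. Polynomial-time rules attain them without this knowledge, provided $d\le n^\delta$ for some $\delta<1$.

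## 1 INTRODUCTION

Suppose that a file of predictors and a file of responses have been merged, and that many rows of the result combine records of different entities. Repairing every link may be out of reach. A more modest plan is to keep only those rows that are almost certainly correct, and to analyze them as ordinary data.

Slawski, Rahmani and Li [14] develop this plan for linear regression with $d$ predictors. They rank the rows by a sparse representation score, retain a small multiple of $d$ of them, and apply least squares. Their guarantee for the ranking concerns noiseless data. For noisy data, their analysis takes an accurate fit as given, and they ask what is possible with many mismatches and few outcomes. We determine how far the plan can be taken by *any* method of selection.

**Model and Problem Statement.**
We observe $X\in\mathbb R^{n\times d}$ and $Y\in\mathbb R^{n\times m}$, with rows $x_i^\top$ and $y_i^\top$, where

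$$Y=\Pi^*XB^*+\sigma E. \tag{1}$$

Here $\Pi^*$ is a permutation matrix, and $S_*=\{i:\Pi^*_{ii}\ne1\}$ is the set of mismatches. Put

$$\rho=(1+\sigma^2)^{-1/2},\qquad I=\tfrac12\log(1+\sigma^{-2}).$$

All numbered results are stated under the following assumption, as $n\to\infty$.

> **(A)** The entries of $X$ and $E$ are i.i.d. $N(0,1)$ and independent of $\Pi^*$. The columns of $B^*$ are orthonormal. The noise level $\sigma>0$ and the mismatch rate $\alpha\in(0,1)$ are fixed. Moreover, $m/\log n\to\mu\ge0$ and $\iota:=\mu I<1$.

The design and coefficients are those of Proposition 1 in [14]. The case $\mu=0$ includes a single outcome.

Our upper bounds hold uniformly over the class $\mathcal P_\alpha$ of permutations with $\big||S_*|-\alpha n\big|\le n^{2/3}$. Our lower bounds hold under the following *random shuffle*. Let $\nu=(1-\alpha)n$, and draw a Poisson($\nu$) number, conditioned to be at most $n$. That many uniformly chosen rows are left alone, and the set $T$ of remaining rows is permuted uniformly. This is a form of the Hamming prior of [17]. It falls in $\mathcal P_\alpha$ with probability tending to one (w.h.p.), so our bounds are also minimax bounds.

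A *selection rule* is a possibly randomized map from the data to a set $Q\subseteq\{1,\dots,n\}$. In lower bounds, it may use $B^*$, $\sigma$, $\alpha$ and unlimited computation. We call $Q$ *clean* if $Q\cap S_*=\emptyset$. The letters $c,c',C$ denote positive constants that do not depend on $n$.

**Main Challenges.**
If the rows were independent, the Neyman–Pearson lemma would identify the best rule. A permutation supplies further evidence: when row $i$ is mismatched, the partners of $x_i$ and $y_i$ occur elsewhere in the file. One may therefore hope to certify a row by showing that no other matching is plausible. The posterior that weighs this evidence involves permanents of dependent random matrices. Known impossibility results for matching leave room for $o(n)$ exceptional rows, and the subsets studied here fit entirely within that margin.

**Proposed Approach and Contributions.**
First, we show that for nearly all correct rows, the rest of the file cannot strengthen the evidence in the row itself (Proposition 1). The proof hides a Gaussian bridge among the shuffled records. It covers the whole range $\iota<1$.

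Second, we obtain the optimal probability of selecting a clean set of a given size. Beyond the threshold $n^{\theta_1}$, we obtain the smallest attainable number of mismatches, including its leading constant (Theorem 1).

Third, we show that the least squares step has a strictly smaller threshold $n^{\theta_2}$ (Theorem 2). Between the two thresholds, $d$ correct rows can be found, but every way of finding them biases the fit.

**Related Work.**
Likelihood ratio rules for individual record pairs go back to Fellegi and Sunter [5]. Their optimality in independent mixtures [15] and the associated error exponents [7] are classical. Bayesian linkage methods use the one-to-one constraint and may leave uncertain records unresolved [12]. What is new in Theorem 1 is the converse for a true permutation, which covers such methods as well.

For known coefficients, thresholds for recovering all or almost all of a Gaussian matching appear in [3, 9]. Recent work rules out recovering any positive fraction below the information threshold [16, 18]. These results do not determine how many individual rows can be certified. The permanent calculations in [2, 8] concern testing for dependence, and give impossibility when the $\chi^2$-information is bounded. Here it may grow polynomially in $n$.

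Robust fitting followed by matching is analyzed in [13]. Estimation without matching is studied in [6], and our pilot estimator is a normalized version of the statistic $X^\top Y$ used in [19]. In the proofs, we borrow the use of long alternating paths from [4] and a truncated second moment argument from [10].

## 2 APPROACH: RANKING SINGLE ROWS

Define

$$u_i=B^{*\top}x_i,\qquad v_i=\rho y_i,\qquad e_i=(y_i-u_i)/\sigma .$$

Both $u_i$ and $v_i$ are standard Gaussian vectors in $\mathbb R^m$. For a correct match, they have coordinatewise correlation $\rho$; call this law $P_1$. For a mismatch, they are independent; call this law $P_0$. Let $L=dP_1/dP_0$ and $L_i=L(u_i,v_i)$. Direct calculation gives

$$\log L_i=Z_i+\rho^2\sigma\langle u_i,e_i\rangle,\qquad Z_i:=mI+\tfrac{\rho^2}{2}\big(\|u_i\|^2-\|e_i\|^2\big). \tag{2}$$

Under $P_1$, the vectors $u_i,e_i$ are independent standard Gaussians. Diagonalizing (2) then shows that $\log L_i$ has the law of $G_\rho$ and $Z_i$ has the law of $G_{\rho^2}$, where

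$$G_r=mI+\tfrac r2\big(\|a\|^2-\|b\|^2\big),\qquad a,b\text{ independent standard Gaussians in }\mathbb R^m.$$

For $s\ge\iota$, let

$$J_r(s)=\sup_{0\le\tau<1}\Big\{\frac{\tau(s-\iota)}r+\frac\mu2\log(1-\tau^2)\Big\}.$$

This function is continuous and increases strictly from $0$ to $\infty$. Hence $s+J_r(s)=1$ has a unique solution in $(\iota,1)$, namely

$$\theta(r)=\inf_{0\le\tau<1}\frac{r+\tau\iota-\frac{r\mu}{2}\log(1-\tau^2)}{r+\tau}. \tag{3}$$

Our two exponents are $\theta_1=\theta(\rho)$ and $\theta_2=\theta(\rho^2)$. Since $J_{\rho^2}>J_\rho$ on $(\iota,\infty)$, we have $\theta_2<\theta_1$. For $\mu=0$,

$$\theta_1=\frac1{1+\sqrt{1+\sigma^2}},\qquad \theta_2=\frac1{2+\sigma^2}.$$

Consider a target size $q=n^{\kappa+o(1)}$, with $0<\kappa\le1$ and $q=o(n)$. Define $t$ and $\lambda_n$ by

$$\nu P_1(L>t)=q,\qquad \lambda_n=\alpha n\,P_0(L>t). \tag{4}$$

Thus about $q$ correct matches and $\lambda_n$ mismatches are expected to exceed the threshold $t$.

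**Lemma 1.**

*(i) If $s_n\to s\ge\iota$, then $\mathbf P(G_r>s_n\log n)=n^{-J_r(s)+o(1)}$.*

*(ii) Let $g$ be standard Gaussian in $\mathbb R^{2m}$, and let $F$ be continuous and homogeneous of degree two. Suppose that $z\ge1$ and $\mathbf P(F(g)>z)\ge1/n$. For fixed $c>0$ and large $n$,*

$$\mathbf P(F(g)>z-2n^{-c})\le(1+n^{-c/2})\,\mathbf P(F(g)>z).$$

*(iii) In (4), $\log t-mI\to\infty$. If $J_\rho(s)=1-\kappa$, then $t=n^{s+o(1)}$ and $\lambda_n=n^{o(1)}q/t=n^{\kappa-s+o(1)}$.*

The scores depend on $B^*$, but a simple pilot estimate is accurate enough.

> **Algorithm 1** Selecting $q$ rows
>
> **1. Pilot Estimate:** Let $A=X^\top Y$ and $\widetilde B=A(A^\top A)^{-1/2}$.
>
> **2. Ranking:** Evaluate $\log L_i$ in (2), using the known $\sigma$ and using $\widetilde B$ in place of $B^*$. Return the $q$ rows with the largest values.

**Lemma 2.** *Let $d\le n^\delta$ with $\delta<1$, and let $\Pi^*\in\mathcal P_\alpha$. For some $c>0$, w.h.p. $\|\widetilde B-B^*\|_F\le n^{-c}$, and substituting $\widetilde B$ for $B^*$ changes each $Z_i$ and each $\langle u_i,e_i\rangle$ by at most $n^{-c}$.*

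**Rationale.**
Algorithm 1 ignores the one-to-one constraint. The next result explains why nothing is lost. Under the random shuffle, let $p(\cdot)$ be the posterior distribution of $T$ given the data, with $B^*$ known.

**Proposition 1.** *Fix $\eta>0$, and let $T$ be the set that was actually shuffled. W.h.p., all but at most $n^{\theta_2}$ rows $i\notin T$ satisfy*

$$\frac{p(T\cup\{i\})}{p(T)}\ \ge\ (1-\eta)\,\frac{\alpha}{(1-\alpha)L_i}.$$

Apart from the factor $1-\eta$, the right side gives the odds of a mismatch in an independent mixture. A counting identity converts these odds into a statement about an entire selected set.

**Lemma 3.** *Consider a selection rule with $|Q|=q=o(n)$ under the random shuffle. Put*

$$N=|Q\cap T|,\qquad \Omega=\sum_{i\in Q\setminus T}\frac{p(T\cup\{i\})}{p(T)}.$$

*Suppose that $\mathbf P(N\le K\omega_n,\ \Omega<\omega_n)\to0$ for every fixed $K$. If $\omega_n\to\omega\in(0,\infty)$, then $\limsup\mathbf P(Q\text{ is clean})\le e^{-\omega}$. If $\omega_n\to\infty$, then $|Q\cap S_*|\ge(1-o_P(1))\omega_n$.*

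Together, these statements determine the optimal performance.

**Theorem 1.** *Assume (A), and let $q$ and $\lambda_n$ be as in (4).*

*(a) Under the random shuffle, every selection rule with $|Q|=q$ satisfies*

$$\begin{aligned}\limsup\mathbf P(Q\text{ is clean})&\le e^{-\lambda}&&\text{if }\lambda_n\to\lambda<\infty,\\ |Q\cap S_*|&\ge(1-o_P(1))\lambda_n&&\text{if }\lambda_n\to\infty.\end{aligned}$$

*(b) Let $d\le n^\delta$ with $\delta<1$. Uniformly over $\mathcal P_\alpha$, Algorithm 1 satisfies $\liminf\mathbf P(Q\text{ is clean})\ge e^{-\lambda}$ in the first case, and $|Q\cap S_*|\le(1+o_P(1))\lambda_n$ in the second.*

**Corollary 1.** *Let $q=\lfloor n^\kappa\rfloor$ with $0<\kappa<1$. If $\kappa<\theta_1$, then under the conditions of Theorem 1(b), Algorithm 1 returns a clean set w.h.p. If $\kappa>\theta_1$, then under the random shuffle, every rule with $|Q|\ge q$ includes at least $n^c$ mismatches w.h.p. Under the random shuffle, every rule with $|Q|\ge n/\log n$ includes at least $n^{1-\iota-o(1)}$ mismatches w.h.p.*

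The last statement applies when $d$ is proportional to $n$ and at least $d$ rows are retained.

The range $\iota<1$ is sharp. If $\iota>1$ and $B^*$ is known, select the rows with $L_i>n^s$ for some $s\in(1,\iota)$. The expected number of mismatches is at most $n^{1-s}$ by Markov's inequality. A fraction $1-o_P(1)$ of the correct rows is retained, since $G_\rho$ has mean $mI$ and variance $O(\log n)$.

## 3 LEAST SQUARES AFTER SELECTION

For $|Q|\ge d$, let $\widehat B_Q$ minimize $\|Y_Q-X_QB\|_F$. A clean set does not guarantee a good fit. By (2), a row is easier to certify when its noise $e_i$ points along its signal $u_i$. Such rows inflate the fitted coefficients.

One can avoid this bias with a score that ignores the sign of the noise:

$$Z_i^\circ=Z_i-\rho^2\sigma\,|\langle u_i,e_i\rangle|. \tag{5}$$

> **Algorithm 2** Selection for least squares
>
> **1. Threshold:** Given $d\le n^\delta$ with $\delta<\theta_2$, choose $s>\theta_2$ with $1-J_{\rho^2}(s)>\delta$.
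>
> **2. Selection:** Evaluate (5) using $\widetilde B$. Let $Q$ consist of the rows whose score exceeds $s\log n$, and return $\widehat B_Q$.

This modification lowers the exponent from $\theta_1$ to $\theta_2$. No rule can avoid that loss.

**Theorem 2.** *Assume (A).*

*(a) Let $n^\delta\le d\le n$ with $\delta>\theta_2$. There is $c>0$ such that, under the random shuffle, every selection rule with $|Q|\ge d$ satisfies w.h.p.*

$$|Q\cap S_*|\ge n^c\qquad\text{or}\qquad\|\widehat B_Q-B^*\|_{\rm op}\ge c.$$

*(b) Let $d\le n^\delta$ with $\delta<\theta_2$. There is $c>0$ such that, uniformly over $\mathcal P_\alpha$, Algorithm 2 w.h.p. selects a clean set with $|Q|\ge d$ and $\|\widehat B_Q-B^*\|_F\le n^{-c}$.*

The threshold is therefore the same in the operator norm and the unnormalized Frobenius norm. For $\sigma=1$, formula (3) gives the following rounded values.

| $\mu=\lim m/\log n$ | $0$ | $1$ | $2$ |
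|---|---|---|---|
| Clean subset, $\theta_1$ | 0.41 | 0.81 | 0.96 |
| Clean subset and consistent fit, $\theta_2$ | 0.33 | 0.74 | 0.94 |

Theorem 2 limits a strategy, and does not limit estimation in general. The pilot $\widetilde B$ keeps every mismatch, yet it is consistent for all $\delta<1$ by Lemma 2. Insisting on a clean subset thus has a polynomial cost in sample size.

## 4 CONCLUSION

Under (A), selecting correct matches and fitting least squares to them have distinct sharp thresholds. The one-to-one constraint gives no asymptotic advantage in selection throughout the range $\iota<1$. With few outcomes, the combined procedure needs $n=d^{2+\sigma^2+o(1)}$, whatever score is used to rank the rows. We have not treated noise levels that vanish with $n$, or coefficient matrices with unequal singular values.

## Appendix

Write $X=UB^{*\top}+WB_\perp^\top$, where $[B^*\ B_\perp]$ is orthogonal. The matrix $W$, with rows $w_i^\top$, is standard Gaussian and independent of $(U,Y)$ and of the shuffle. Since $m=O(\log n)$, w.h.p.

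$$\max_i\big(\|u_i\|^2+\|y_i\|^2+\|e_i\|^2\big)\le C\log n. \tag{6}$$

For a fixed permutation, each row is independent of the collection of all rows other than itself and its at most two neighbors in its cycle.

**Proof of Lemma 1.**
(i) The identity $\mathbf E e^{\tau(\|a\|^2-\|b\|^2)/2}=(1-\tau^2)^{-m/2}$ and Chernoff's inequality give the upper bound. For $\mu>0$, Cramér's theorem gives the lower bound. For $\mu=0$ we have $J_r(s)=s/r$. In that case, use the event $\{a_1^2>2s'\log n/r,\ \|b\|^2\le m\}$ and let $s'\downarrow s$. Here $\mathbf P(\|b\|^2\le m)\ge1/2$.

(ii) Put $\gamma=z/(z-2n^{-c})=1+O(n^{-c})$. The event on the left is $\{F(\sqrt\gamma\,g)>z\}$. On the ball of radius $\log n$, the density of $\sqrt\gamma\,g$ relative to that of $g$ is at most $\exp(O(n^{-c}\log^2n))$. The complement of this ball has probability smaller than every power of $n$.

(iii) For each $C$, the probability $\mathbf P(G_\rho-mI>C)$ is positive and tends to $1/2$ as $m\to\infty$. It is therefore bounded below, and $q=o(n)$ forces $\log t-mI\to\infty$. Part (i) now gives $t=n^{s+o(1)}$. For every $\eta>0$,

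$$\frac{P_1(t<L\le tn^\eta)}{tn^\eta}\le P_0(L>t)\le\frac{P_1(L>t)}t.$$

Since $J_\rho$ is strictly increasing, $P_1(L>tn^\eta)=o(P_1(L>t))$. The claim follows. ∎

**Proof of Lemma 2.**
Let $h=n-|S_*|$. The matrix $U^\top Y$ has mean $h\,\mathrm{Id}_m$, and each entry has variance $O(n)$. Also, $\mathbf E\|W^\top Y\|_F^2=O(ndm)$. Hence w.h.p.

$$\|A/h-B^*\|_F\le\epsilon_n,\qquad \epsilon_n=n^{-(1-\delta)/2+o(1)}.$$

Next,

$$A^\top x_i=Y^\top Uu_i+y_i\|w_i\|^2+\sum_{j\ne i}y_j\langle w_j,w_i\rangle.$$

Given $Y$ and $w_i$, the last sum is centered Gaussian with covariance at most $\|w_i\|^2Y^\top Y$. W.h.p. $\max_i\|w_i\|^2=O(d+\log n)$. A union bound and (6) therefore give $\max_i\|A^\top x_i/h-u_i\|\le n^{o(1)}\epsilon_n$.

Since $(A^\top A/h^2)^{-1/2}=\mathrm{Id}_m+O(\epsilon_n)$, both estimates remain valid for $\widetilde B$ in place of $A/h$, up to factors $n^{o(1)}$. The assertion about the scores follows from (6). ∎

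The proof of Proposition 1 uses two auxiliary lemmas. The first is a standard truncated second moment bound, cf. [10].

**Lemma 4.** *Let $(\zeta_1,\dots,\zeta_\ell)$ have density $f$ relative to $P^{\otimes\ell}$, with marginal densities $f_D$ for $D\subseteq\{1,\dots,\ell\}$. Suppose that with probability at least $1-\beta$, we have $f_D(\zeta_D)\le M^{|D|}$ for all nonempty $D$. Place the $\zeta_j$ in uniformly random distinct positions among $k$, and fill the other positions independently from $P$. The resulting law is within total variation distance $(e^{\ell^2M/k}-1+2\beta)^{1/2}$ of $P^{\otimes k}$.*

*Proof.* Let $\bar f$ be $f$ times the indicator of the stated event. Let $\Lambda$ be the average of $\bar f$ over all placements. Then $\Lambda$ is at most the true density, and $\mathbf E\Lambda\ge1-\beta$ under $P^{\otimes k}$.

Consider two placements that share a set $O$ of positions. Integrating the first copy of $\bar f$ over its unshared positions leaves at most $M^{|O|}$. The second copy has integral at most one. Thus, for independent placements,

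$$\mathbf E\Lambda^2\le\mathbf E M^{|O|}\le\sum_{j=0}^\ell\binom\ell j\Big(\frac{\ell M}k\Big)^j\le e^{\ell^2M/k}.$$

The total variation distance is at most $\mathbf E(1-\Lambda)_+\le(\mathbf E(1-\Lambda)^2)^{1/2}$. ∎

Draw $k$ independent pairs from $P_1$, and list the first members and the second members in independent uniform orders. Let $H_k$ be the law of the two lists.

Define $H_k^{u,v}$ in the same way, except that one pair is replaced by independent vectors

$$u'\sim N(\rho v,(1-\rho^2)\mathrm{Id}_m),\qquad v'\sim N(\rho u,(1-\rho^2)\mathrm{Id}_m).$$

These are the two partners that a mismatched row $(u,v)$ leaves in the rest of the file. Finally, put

$$K(u)=mI+\tfrac{\rho^2}2(\|u\|^2-m).$$

This is the Kullback–Leibler divergence of the law of $v'$ from the standard Gaussian law. Call $u$ *$\varepsilon$-moderate* if $K(u)\le(1-\varepsilon)\log n$. Such vectors have $\|u\|^2=O(\log n)$.

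**Lemma 5.** *Fix $0<\varepsilon<1-\iota$. Then $\mathrm{TV}(H_k,H_k^{u,v})\to0$, uniformly over $k\ge n/\log^3n$ and $\varepsilon$-moderate $u,v$.*

*Proof.* Let $L^{(j)}$ be the likelihood ratio for correlation $\rho^j$:

$$\log L^{(j)}(a,b)=-\frac m2\log(1-\rho^{2j})+\frac{2\rho^j\langle a,b\rangle-\rho^{2j}(\|a\|^2+\|b\|^2)}{2(1-\rho^{2j})}.$$

These are the $j$-step transition densities, relative to standard Gaussian measure, of the autoregressive chain with coefficient $\rho$. Let $\ell=\lceil(\log n)^{1/4}\rceil$. For any fixed $c>0$, uniformly,

$$L^{(j)}(a,b)=1+o(1)\quad\text{if }j\ge c\ell\text{ and }\|a\|^2,\|b\|^2=O(\log n). \tag{7}$$

Let $\xi_0=u,\xi_1,\dots,\xi_{2\ell},\xi_{2\ell+1}=v$ be this chain conditioned on its endpoints. We call it the bridge.

*Step 1: bounds along the bridge.* We claim that w.h.p.

$$\text{every }\xi_a\text{ is }\tfrac\varepsilon2\text{-moderate, and }L^{(b-a)}(\xi_a,\xi_b)\le n^{1-\varepsilon/2}\text{ for all }a<b. \tag{8}$$

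First consider the unconditioned chain started at $u$. By data processing, for large $n$,

$$\mathbf E\log L^{(b-a)}(\xi_a,\xi_b)\le\mathbf EK(\xi_a)=\rho^{2a}K(u)+(1-\rho^{2a})mI\le(1-\varepsilon)\log n.$$

Both $\log L^{(b-a)}(\xi_a,\xi_b)$ and $K(\xi_a)$ are sums over independent coordinates of quadratic polynomials with bounded coefficients. Their variances are $O(m+\|u\|^2)=O(\log n)$. By Chebyshev's inequality, (8) fails for this chain with probability $O(\ell^2/\log n)=o(1)$.

Let $b_0=\lfloor3\ell/2\rfloor$. On the indices $0,\dots,b_0$, the density of the bridge relative to the unconditioned chain is

$$L^{(2\ell+1-b_0)}(\xi_{b_0},v)\big/L^{(2\ell+1)}(u,v).$$

By (7), this is $1+o(1)$ when $\xi_{b_0}$ is moderate. Hence (8) holds w.h.p. on the initial $b_0$ steps of the bridge. By reversibility, it also holds on the final $b_0$ steps. These two segments cover all indices. A pair $a<b$ contained in neither has $b-a\ge\ell$, and is handled by (7).

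*Step 2: hiding the bridge.* Group the interior points as $\zeta_j=(\xi_{2j-1},\xi_{2j})$, $1\le j\le\ell$. For $D=\{j_1<\dots<j_r\}$, put $j_0=0$ and $j_{r+1}=\ell+1$. By the Markov property, the marginal density relative to $P_1^{\otimes r}$ is

$$f_D=\frac{\prod_{a=0}^{r}L^{(2(j_{a+1}-j_a)-1)}(\xi_{2j_a},\xi_{2j_{a+1}-1})}{L^{(2\ell+1)}(u,v)}.$$

Suppose that (8) holds. If $r\ge4/\varepsilon$, then $f_D\le2n^{(r+1)(1-\varepsilon/2)}\le2n^{r(1-\varepsilon/4)}$. If $r<4/\varepsilon$, one factor in the numerator has lag at least $\ell/(r+1)$. By (7) it is at most $2$, so $f_D\le4n^{r(1-\varepsilon/2)}$.

Lemma 4 applies with $M=4n^{1-\varepsilon/4}$. Hence these $\ell$ pairs, inserted among $k-\ell$ independent pairs from $P_1$, have a law within $o(1)$ of $P_1^{\otimes k}$.

*Step 3: regrouping.* Take $k-\ell$ independent pairs from $P_1$. Add the even interior points of the bridge to the first list and the odd ones to the second. Shuffle both lists, and call the resulting law $H'$. Step 2 gives $\mathrm{TV}(H',H_k)=o(1)$.

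Now condition on $\xi_1$ and $\xi_{2\ell}$, which are $\varepsilon/2$-moderate w.h.p. The points between them form a bridge with pairs $(\xi_2,\xi_3),\dots,(\xi_{2\ell-2},\xi_{2\ell-1})$. Steps 1 and 2 apply equally with $(\ell-1,k-1,\varepsilon/2)$. At a cost $o(1)$, we may therefore replace these pairs by independent draws from $P_1$.

Finally, the density of $(\xi_{2\ell},\xi_1)$ relative to the law of $(u',v')$ is $L^{(2\ell-1)}(\xi_1,\xi_{2\ell})/L^{(2\ell+1)}(u,v)$. By (7) and (8), this is $1+o(1)$ w.h.p. Thus $\mathrm{TV}(H',H_k^{u,v})=o(1)$. ∎

**Proof of Proposition 1.**
The prior probability of a compatible pair $(T,\Pi^*)$ is proportional to $\nu^{n-|T|}$. With $\mathbf L_T=(L(u_a,v_b))_{a,b\in T}$, it follows that

$$p(T)\propto\nu^{n-|T|}\operatorname{per}(\mathbf L_T)\prod_{i\notin T}L_i.$$

Condition on $T$, and let $k=|T|$. W.h.p. $k=\alpha n+O(n^{2/3})$. The rows in $T$ have law $H_k$, and are independent of the other rows.

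Let $\mathbf L_T^{ab}$ be $\mathbf L_T$ with row $a$ and column $b$ deleted. Relative to $P_0^{\otimes k}$, the densities of $H_k$ and $H_k^{u,v}$ are

$$\frac{\operatorname{per}(\mathbf L_T)}{k!}\qquad\text{and}\qquad\frac1{k^2}\sum_{a,b\in T}L(u,v_b)L(u_a,v)\frac{\operatorname{per}(\mathbf L_T^{ab})}{(k-1)!}.$$

Write $R(u,v)=dH_k^{u,v}/dH_k$. Expanding $\operatorname{per}(\mathbf L_{T\cup\{i\}})$ along row and column $i$, and dropping the diagonal term, gives

$$\frac{p(T\cup\{i\})}{p(T)}\ge\frac{k\,R(u_i,v_i)}{\nu L_i}. \tag{9}$$

Fix $0<\varepsilon<1-\theta_2$, a small $\eta>0$, and $\varepsilon$-moderate $u,v$. We need a lower tail bound for $R(u,v)$ that permits a union bound over rows. Split $k$ into $g=\lceil\log^2n\rceil$ nearly equal parts $k_j$. Merging and shuffling independent samples from the laws $H_{k_j}$ produces $H_k$. If one uniformly chosen sample is drawn from $H_{k_j}^{u,v}$ instead, the result is $H_k^{u,v}$.

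Before merging, the likelihood ratio of these two experiments is $g^{-1}\sum_jR_j$, where $R_j=dH_{k_j}^{u,v}/dH_{k_j}$. Under the first experiment, the $R_j$ are independent, and Lemma 5 gives $\mathbf E\min(R_j,1)\ge1-\eta$. By Hoeffding's inequality, their average is at least $1-2\eta$, except with probability $e^{-2\eta^2g}$. For the event $\mathcal B=\{R(u,v)<1-3\eta\}$, we obtain

$$(1-2\eta)\big(H_k(\mathcal B)-e^{-2\eta^2g}\big)\le H_k^{u,v}(\mathcal B)\le(1-3\eta)H_k(\mathcal B).$$

Hence $H_k(\mathcal B)\le\eta^{-1}e^{-2\eta^2g}=o(1/n)$. So w.h.p. $R(u_i,v_i)\ge1-3\eta$ for every $i\notin T$ with $u_i$ and $v_i$ both moderate.

It remains to count the other rows. Since $\mathbf P(\|b\|^2\le m)\ge1/2$, a standard Gaussian vector fails to be moderate with probability at most $2\mathbf P(G_{\rho^2}>(1-\varepsilon)\log n)$. The expected number of exceptional rows is therefore at most

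$$n^{1-J_{\rho^2}(1-\varepsilon)+o(1)}=o(n^{\theta_2}),$$

because $1-\varepsilon>\theta_2$. Markov's inequality and (9) finish the proof, after rescaling $\eta$. ∎

**Proof of Lemma 3.**
Given $\Pi^*$ and the data, each fixed point belongs to $T$ with probability $1/(1+\nu)$. Thus $\mathbf P(N\ne|Q\cap S_*|)\le q/(1+\nu)\to0$, and it suffices to study $N$.

Condition on the data and on the randomness of the rule. A set meeting $Q$ in $j+1$ points arises in exactly $j+1$ ways by adding a point of $Q$ to a set meeting $Q$ in $j$ points. Summing posterior probabilities and taking expectations yields

$$(j+1)\,\mathbf P(N=j+1)=\mathbf E[\Omega\,\mathbf 1\{N=j\}].$$

With $a_j=\mathbf P(N=j)$ and $b_j=\mathbf P(N=j,\ \Omega<\omega_n)$, this implies

$$(j+1)a_{j+1}\ge\omega_n(a_j-b_j). \tag{10}$$

If $\omega_n\to\omega$, induction gives $a_j\ge a_0\omega^j/j!-o(1)$ for each fixed $j$. Since $\sum_j a_j=1$, we get $\limsup a_0\le e^{-\omega}$.

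If $\omega_n\to\infty$, fix a small $\eta>0$ and let $b=\sum_{j\le\omega_n}b_j=o(1)$. Summing (10) shows that

$$\mathbf P(N\le j)\le b+(1-\eta)\,\mathbf P(N\le j+1)\qquad\text{for }j+1\le(1-\eta)\omega_n.$$

Iteration gives $\mathbf P(N\le(1-2\eta)\omega_n)\le b/\eta+(1-\eta)^{\lfloor\eta\omega_n\rfloor}\to0$. ∎

**Proof of Theorem 1.**
(a) The case $\lambda=0$ is trivial. Otherwise, Lemma 1(iii) gives $1-J_\rho(s)-s=\kappa-s\ge0$. Hence $s\le\theta_1$ and $\kappa\ge\theta_1>\theta_2$.

Let $Q'$ be the set of rows in $Q\setminus T$ that satisfy the bound of Proposition 1. W.h.p. $|Q'|\ge q-N-n^{\theta_2}$. Moreover,

$$\sum_{i\in Q'}\frac1{L_i}\ge\frac{|Q'|}t-V,\qquad V=\sum_{i\notin T}\Big(\frac1t-\frac1{L_i}\Big)_+.$$

Given $T$, the summands of $V$ are independent. Each has mean $P_1(L>t)/t-P_0(L>t)$ and second moment at most $P_1(L>t)/t^2$. Thus

$$V=\frac qt-\nu P_0(L>t)+O_P\Big(\frac{\sqrt q+qn^{-1/3}}t\Big).$$

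The remainder and $n^{\theta_2}/t$ are polynomially smaller than $q/t$. By Lemma 1(iii), both are $o_P(\lambda_n)$. Proposition 1 now gives

$$\Omega\ge(1-\eta)\lambda_n-CN/t-o_P(\lambda_n).$$

Since $t\to\infty$, Lemma 3 applies with $\omega_n=(1-2\eta)\lambda_n$. Let $\eta\downarrow0$.

(b) Choose $c<\min(1/3,\kappa/2)$ so small that, by Lemma 2, all score errors are at most $n^{-c}$ w.h.p. Define $t_1$ by $\nu P_1(L>t_1)=q(1+n^{-c})$. By Chebyshev's inequality, w.h.p. at least $q$ correct rows have $L_i>t_1$. Every selected row then has

$$L_i>t_2:=t_1\exp(-2n^{-c}).$$

Lemma 1 gives $\nu P_1(t_2<L\le t)\le qn^{-c'}$ and $t_2=tn^{o(1)}$. Therefore

$$nP_0(t_2<L\le t)\le Cqn^{-c'}/t_2=o(\lambda_n).$$

So w.h.p. $|Q\cap S_*|\le N_2$, where $N_2=\#\{i\in S_*:L_i>t_2\}$ has mean $(1+o(1))\lambda_n$. Each indicator has at most two dependent neighbors, so $\operatorname{Var}N_2\le3\,\mathbf EN_2$. This settles the case $\lambda_n\to\infty$.

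Suppose that $\lambda_n\to\lambda<\infty$, and let $a=P_0(L>t_2)=O(1/n)$. For two distinct mismatched rows, the vectors $(u_i,v_i)$ and $(u_j,v_j)$ are standard and jointly Gaussian. Their cross-covariance has operator norm at most $\rho$. By Gaussian hypercontractivity [11], two events of probability $a$, one for each vector, occur together with probability at most $a^{2/(1+\rho)}$. The Chen–Stein bound for locally dependent indicators [1, Theorem 1] then gives

$$\big|\mathbf P(N_2=0)-e^{-\mathbf EN_2}\big|\le3na^2+2na^{2/(1+\rho)}\to0.$$

This proves (b). ∎

**Proof of Corollary 1.**
By Lemma 1(iii), $\lambda_n$ has exponent $\kappa-s=1-J_\rho(s)-s$, which has the sign of $\kappa-\theta_1$. Apply Theorem 1, retaining only the first $q$ selected rows for the lower bound. For $q=\lfloor n/\log n\rfloor$, we have $\kappa=1$ and $s=\iota$. ∎

**Proof of Theorem 2.**
(a) Choose $\theta_2<s<\kappa<\delta$, and put $q=\lfloor n^\kappa\rfloor$ and $\eta=(s-\theta_2)/(\rho^2\sigma)$. Call row $i$ *low* if $\langle u_i,e_i\rangle\le\eta\log n$.

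*An accurate fit needs many low rows.* For a fixed set $Q$ of size $j\ge d$, consider

$$\sup\big\{\|W_Q\Gamma\|_F:\ \Gamma\in\mathbb R^{(d-m)\times m},\ \|\Gamma\|_{\rm op}\le1\big\}.$$

This is a 1-Lipschitz function of $W_Q$, with mean at most $\sqrt m(\sqrt j+\sqrt d)$. It exceeds $2\sqrt{mj}+2\sqrt{j\log n}$ with probability at most $n^{-2j}$. Take a union bound over $Q$ and use (6). W.h.p., simultaneously for all $|Q|\ge d$ and all $\Delta\in\mathbb R^{d\times m}$,

$$\|X_Q\Delta\|_F\le C\sqrt{|Q|\log n}\;\|\Delta\|_{\rm op}.$$

For $\Delta=\widehat B_Q-B^*$, the normal equations now give

$$\sum_{i\in Q}\langle u_i,e_i\rangle=\sigma^{-1}\operatorname{tr}(U_Q^\top X_Q\Delta)\le C|Q|\log n\,\|\Delta\|_{\rm op}.$$

By (6), every summand is at least $-C\log n$. If $\|\Delta\|_{\rm op}\le\eta/(2C)$, the fraction $\phi$ of low rows in $Q$ must therefore satisfy $(1-\phi)\eta-\phi C\le\eta/2$. Thus $\phi\ge\eta/(2\eta+2C)$, and $Q$ contains at least $q$ low rows for large $n$.

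*That many low rows cannot be certified.* Each correct row is low with probability at least $1/2$, so w.h.p. the file has at least $q$ low rows. Define a second rule $Q'$ that selects $q$ rows. It takes low rows of $Q$ first, then other low rows, and then arbitrary rows if needed. This rule may use $B^*$, as our lower bounds allow.

By (2), a low row with $L_i>n^s$ has $Z_i>\theta_2\log n$. By Lemma 1(i), the expected number of such rows outside $T$ is at most $n^{\theta_2+o(1)}=o(q)$. Proposition 1 shows that, for the rule $Q'$,

$$\Omega\ge c'\big(q-N-o_P(q)\big)n^{-s}.$$

Lemma 3 applies with $\omega_n=c'n^{\kappa-s}/2$. Hence $Q'$ contains at least $n^c$ mismatches w.h.p., for any $c<\kappa-s$. Since w.h.p. an accurate fit implies $Q'\subseteq Q$, part (a) follows.

(b) Let $\kappa=1-J_{\rho^2}(s)$, so that $\delta<\kappa<\theta_2<s$. We first show that

$$P_1\big(Z^\circ>s\log n+O(1)\big)=n^{\kappa-1+o(1)}. \tag{11}$$

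The upper bound follows from $Z^\circ\le Z$ and Lemma 1(i). For the lower bound, fix $s'>s$ and a large $C$, and distinguish two cases.

- If $\mu>0$, use the event $\{Z>s'\log n,\ \|u\|^2+\|e\|^2\le C\log n\}$. The cosine of the angle between $u$ and $e$ is independent of their norms, and tends to zero in probability.
- If $\mu=0$, use the event $\{2s'\log n/\rho^2\le\|u\|^2\le C\log n,\ \|e\|^2\le m\}$.

In each case, the event has probability at least $n^{-J_{\rho^2}(s')+o(1)}$. Conditionally on it, $Z^\circ\ge(s'-o_P(1))\log n$. Letting $s'\downarrow s$ proves (11).

Since $Z^\circ\le\log L$, the expected number of mismatches with $Z_i^\circ>s\log n-1$ is at most $n^{\kappa-s+o(1)}\to0$. By Lemma 2, all score errors are at most $n^{-c}$ w.h.p. Thus $Q$ is clean w.h.p.

Let $Q_-$ be the set of correct rows with $Z_i^\circ>s\log n+n^{-c}$. By (11), Lemma 1(ii) and Markov's inequality, w.h.p.

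$$Q_-\subseteq Q,\qquad q_-:=|Q_-|=n^{\kappa+o(1)},\qquad|Q\setminus Q_-|\le n^{-c'}q_-.$$

Given the index set $Q_-$, its rows are i.i.d. Their law is invariant under $e\mapsto-e$ and under joint rotations of $(u,e)$. The conditioning event has probability at least $1/n$, so Gaussian tail bounds give $\mathbf E(\|u\|^2+\|e\|^2)^2=O(\log^2n)$. The event also forces $\|u\|^2\ge c'\log n$, because $s>\iota$. Hence $\mathbf E\,uu^\top$ is a multiple of the identity, and this multiple is bounded away from zero.

The vectors $w_i$ remain independent standard Gaussians. We therefore have

$$\begin{aligned}\|U_{Q_-}^\top U_{Q_-}/q_--\mathbf E\,uu^\top\|_F&=O_P\big(\log n/\sqrt{q_-}\big),\\ \|U_{Q_-}^\top W_{Q_-}/q_-\|_F&=O_P\big(\sqrt{d\log n/q_-}\big),\\ \|W_{Q_-}^\top W_{Q_-}/q_--\mathrm{Id}\|_{\rm op}&=o_P(1).\end{aligned}$$

It follows that w.h.p. $X_Q^\top X_Q\succeq X_{Q_-}^\top X_{Q_-}\succeq c'q_-\,\mathrm{Id}$. Sign symmetry gives

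$$\mathbf E\Big[\Big\|\sum_{i\in Q_-}x_ie_i^\top\Big\|_F^2\ \Big|\ Q_-\Big]=O(q_-d\log^2n).$$

Finally, $\widehat B_Q-B^*=\sigma(X_Q^\top X_Q)^{-1}\sum_{i\in Q}x_ie_i^\top$. Split this sum over $Q_-$ and $Q\setminus Q_-$. For the second part, use (6) and $\|(X_Q^\top X_Q)^{-1}X_Q^\top\|_{\rm op}\le(c'q_-)^{-1/2}$. We obtain

$$\|\widehat B_Q-B^*\|_F=O_P\Big(\sqrt{d/q_-}\,\log n+\sqrt{n^{-c'}\log n}\Big).$$

This is polynomially small because $\delta<\kappa$. ∎
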